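# Annealing without a Spectral Gap: A Generic Quadratic Quantum Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum walks are known to accelerate annealing when every intermediate Markov chain mixes rapidly. Multimodal targets violate this condition, and the known quantum walk bounds can then be exponentially larger than the cost of a successful classical run. We show that no mixing condition is needed. If annealed importance sampling reaches accuracy $\varepsilon$ with $N$ runs of $T$ lazy reversible steps, then a quantum algorithm samples the target to accuracy $O(\varepsilon)$ with $\widetilde O(\sqrt{TN})$ walk steps. It estimates the normalizing constant with $\widetilde O(\sqrt{TN}/\varepsilon)$ steps. The algorithm fast-forwards an arbitrary product of projections and keeps the importance weight in a separate register. As a consequence, we determine the quantum query complexity of annealing along a path of Wasserstein action $A$: it is $\widetilde\Theta(\sqrt{A/\varepsilon})$ for sampling and $\Theta(\sqrt A/\varepsilon)$ for estimation. Classical algorithms need the squares of these quantities.

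## 1 Introduction

Annealed importance sampling (AIS; Jarzynski, 1997; Neal, 2001) is a standard way to sample from an unnormalized density and to estimate its normalizing constant, such as the evidence of a Bayesian model or the partition function of an energy-based model. One run makes $T$ Markov transitions while the stationary distribution moves from a simple reference to the target. An importance weight corrects for the lag behind equilibrium, so the chains do not have to mix. With $N$ runs, the total cost is $TN$.

Quantum algorithms for annealing build on the walk of Szegedy (2004), which replaces the inverse spectral gap of a reversible chain by its square root. This gives speedups for sampling (Somma et al., 2008; Wocjan and Abeyesinghe, 2008; Costa et al., 2026) and for partition functions and Bayesian inference (Montanaro, 2015; Harrow and Wei, 2020; Cornelissen and Hamoudi, 2023). Leng et al. (2025) obtain the same dependence for non-log-concave densities. Childs et al. (2022) relax the gap to rapid mixing from warm starts.

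However, these results accelerate an upper bound on the classical cost, and that bound can be very loose. Separated modes make the gap exponentially small and prevent mixing from a warm start inside one mode, yet annealing may still succeed. Recent classical analyses avoid the gap. They use weak Poincaré inequalities (Huang et al., 2025), the Wasserstein action of the path (Guo et al., 2025, 2026), or its discrete and weak versions (He et al., 2026). For runs much shorter than the inverse gap, a quantum speedup has been examined numerically (Lemieux et al., 2020) and assumed in resource estimates (Sanders et al., 2020). To our knowledge, it has remained open whether such runs admit a quadratic speedup.

Two general tools give partial answers. Amplitude amplification and quantum rejection sampling (Brassard et al., 2002; Ozols et al., 2013) reduce the cost to $T\sqrt N$, but they simulate every transition. Quantum fast-forwarding (Apers and Sarlette, 2019) implements the $T$th power of one symmetrized kernel in about $\sqrt T$ steps. It saves nothing when each transition has its own temperature.

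We answer the question affirmatively for AIS by treating the motion of the particle and its weight separately. After symmetrization, the motion is a product of $2T$ orthogonal projections, and we show that any such product can be fast-forwarded. The weight enters only through shifts of an auxiliary register, which preserve the projection structure. We make three contributions.

- **Fast-forwarding of time-dependent dynamics.** A product of $T$ arbitrary orthogonal projections can be implemented to error $\xi$ with $O(\sqrt T\log(1/\xi))$ queries. The projections need not commute or vary slowly.
- **A quadratic speedup of AIS.** For sampling, and for estimation at fixed accuracy, the cost $TN$ of a successful run of AIS becomes $\widetilde O(\sqrt{TN})$. This dependence on $T$ and $N$ is optimal up to logarithms.
- **Tight bounds from path geometry.** We prove matching upper and lower bounds in terms of the Wasserstein action. The upper bounds extend to weak action and to mixtures whose weights change along the path.

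Section 2 describes AIS and the access model. Section 3 states the fast-forwarding theorem, and Section 4 uses it to build the algorithm. Section 5 derives the geometric bounds and the lower bounds. Section 6 discusses limitations. All proofs are in Appendix A.

## 2 Annealing runs and their cost

### 2.1 Annealed importance sampling

Let $\Omega$ be a finite set and let $f_0,\dots,f_T$ be positive functions on it. Write $\pi_t=f_t/Z_t$ for their normalizations, and assume $Z_0=1$. The target is $\pi=\pi_T$, with normalizing constant $Z=Z_T$. For each $t\geq1$, let $P_t$ be a $\pi_t$-reversible kernel with spectrum in $[0,1]$. Lazy chains and Gibbs updates have this property. Consecutive $f_t$ may coincide, so several updates per temperature and systematic scans are included.

One run draws $X_0\sim\pi_0$ and $X_t\sim P_t(X_{t-1},\cdot)$, and records
$$W=\sum_{t=1}^T\log\frac{f_t(X_{t-1})}{f_{t-1}(X_{t-1})}.$$
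Let $\mathbb P$ be the law of the trajectory. Stationarity and induction on $t$ give
$$\mathbb E_{\mathbb P}[e^W;\,X_T=x]=f_T(x).\tag{1}$$
Thus $Y=e^W/Z$ has mean one, and $X_T\sim\pi$ under the law $\mathrm d\mathbb Q=Y\,\mathrm d\mathbb P$.

We measure the quality of the run by the mass lost when the weight is truncated at $N$:
$$\tau(N):=\mathbb E_{\mathbb P}(Y-N)_+ .$$
Such tails govern importance and rejection sampling (Chatterjee and Diaconis, 2018; Block and Polyanskiy, 2023). We need only the elementary fact that classical success forces $\tau$ to be small.

**Proposition 1 (Classical success controls the tail).** *Consider $N$ independent runs.*

*(a) If the average of their weights $e^W$ estimates $Z$ with mean absolute relative error at most $\varepsilon$, then $\tau(N)\leq\varepsilon/2$.*

*(b) If some rule selects one trajectory whose law is within total variation $\varepsilon$ of $\mathbb Q$, then $\tau(N)\leq\varepsilon$.*

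See Appendix A.1 for the proof. Part (b) covers both resampling and rejection.

### 2.2 Quantum access model

Put $h_t=\log(f_t/f_0)$, and let $B\geq2$ be a known bound on every $|h_t|$. The symmetrized kernel is
$$D_t(x,y)=\sqrt{f_t(x)/f_t(y)}\,P_t(x,y).$$
A *walk operator* for $P_t$ is a reflection $R_t$ on $\mathbb C^\Omega$ and an ancilla such that
$$(I\otimes\langle0|)\,\tfrac12(I+R_t)\,(I\otimes|0\rangle)=D_t.\tag{2}$$
For a lazy chain $P_t=(I+\bar P_t)/2$, this is Szegedy's reflection $U_t^\dagger\,\mathrm{Swap}\,U_t$, where $U_t$ coherently draws one transition of $\bar P_t$. For a Metropolis chain, $U_t$ draws the proposal and the acceptance bit, and the swap is controlled on that bit. For a Gibbs update, $R_t$ reflects about the square root of the conditional distribution.

A *call* is one use of any of the following unitaries, their inverses, or their controlled versions:

1. preparation of $|\sqrt{\pi_0}\rangle=\sum_x\sqrt{\pi_0(x)}|x\rangle$;
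2. evaluation of $h_t(x)$ to a requested precision;
3. the walk $\sum_t|t\rangle\langle t|\otimes R_t$.

The index $t$ may be in superposition. When the temperature is a simple function of $t$, this adds only arithmetic to the usual circuit. An arbitrary schedule requires a coherent table lookup. The notation $\widetilde O$ hides factors polylogarithmic in $T$, $N$, $B$ and $1/\varepsilon$.

## 3 Fast-forwarding time-dependent dynamics

By (2), the product $D_T\cdots D_1$ is a product of projections, alternating between $(I+R_t)/2$ and the projection of the ancilla onto $|0\rangle$. We say that a circuit *block-encodes* an operator if it applies that operator on the branch where all its ancillas start and end in $|0\rangle$.

**Theorem 2 (Fast-forwarding a product of projections).** *Let $\Pi_1,\dots,\Pi_T$ be orthogonal projections on a finite-dimensional space, and let $\xi\in(0,1/2)$. There is a circuit that block-encodes*
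$$\tfrac13\,(\Pi_T\cdots\Pi_1+E),\qquad\|E\|\leq\xi,$$
*with $K=O(\sqrt T\log(1/\xi))$ controlled queries to $\sum_t|t\rangle\langle t|\otimes(2\Pi_t-I)$. It uses $O(K\log^2K)$ other one- and two-qubit gates, which do not depend on the projections.*

Appendix A.2 contains the proof. It constructs an operator-valued power series $F(z)$ whose $k$th coefficient costs $k$ queries and whose value at $z=1$ is a constant multiple of the product. The series stays bounded in a disc of radius of order $T^{-1/2}$ around $1$. A suitable summation method therefore recovers $F(1)$ from about $\sqrt T$ coefficients.

The theorem extends the result of Apers and Sarlette (2019) from powers of one positive kernel to arbitrary products. A related square-root relation, for bounded-error computation of Boolean functions, is the bomb query theorem of Lin and Lin (2016). Our circuit repeats a one-query map on a shared workspace, as in the transducers of Belovs et al. (2024). Weighted combinations of such repetitions, and dyadic factorizations of the map, have been used for Hamiltonian simulation (Chen et al., 2026a,b).

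## 4 Quantum annealed importance sampling

The product $D_T\cdots D_1$ weights each trajectory by $e^{W/2}$, whereas (1) requires $e^W$. This section supplies the missing factor through an auxiliary register.

### 4.1 From path weights to a weight register

Fix $\varepsilon\in(0,10^{-3}]$, and set $\theta=\varepsilon/10$ and $\Delta=\theta/T$. Let $\tilde h_t$ be $h_t$ rounded to the nearest point of $\Delta\mathbb Z$. The rounded weight $\widetilde W=\sum_t(\tilde h_t-\tilde h_{t-1})(X_{t-1})$ satisfies $|\widetilde W-W|\leq\theta$.

Introduce a register $u\in\Delta\mathbb Z$ and the shifts $\Theta_t|x,u\rangle=|x,u+\tilde h_t(x)\rangle$. Define
$$\mathcal K=\Theta_T\,(\Theta_T^{-1}D_T\Theta_T)\cdots(\Theta_1^{-1}D_1\Theta_1).$$
A unitary conjugate of a projection is a projection, so Theorem 2 applies to $\mathcal K$. We start the register in the unit vector $g$ below and consider the output $\Phi$:
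$$g(u)=\sqrt{1-e^{-\Delta}}\;e^{-u/2}\,\mathbf 1\{u\geq0\},\qquad\Phi=\mathcal K(\sqrt{\pi_0}\otimes g).$$
For a threshold $b\in\Delta\mathbb Z$, let $a(b)=\sum_x\sum_{u\geq b}|\Phi(x,u)|^2$. This function is nonincreasing.

**Lemma 3 (Thresholding the weight register).** *Let $\tau_b=\tau(e^b/Z)$. Then*
$$e^{-\theta}(1-\tau_b)^2\leq\frac{e^b\,a(b)}{Z}\leq e^{\theta}.$$
*In the normalized restriction of $\Phi$ to $\{u\geq b\}$, the law of $x$ is within total variation $2\tau_b+2\theta$ of $\pi$. The squared overlap of this state with $\sqrt\pi\otimes g(\cdot-b)$ is at least $1-\tau_b-\theta$.*

The lemma is proved in Appendix A.3. Up to rounding and a known constant, the output is
$$\Phi(x,u)=\sqrt{f_T(x)e^{-u}}\;\mathbb Q(W\leq u\mid X_T=x).$$
Once $u$ exceeds the typical values of $W$, the last factor is close to one. The state then carries both the target and its normalizing constant. Cutoffs on the work distribution also appear in the thermal state preparation of Holmes et al. (2022).

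### 4.2 Sampling and estimation

Algorithm 1 finds a suitable threshold and then amplifies or estimates the mass above it.

> **Algorithm 1: Quantum AIS**
>
> **Input:** the oracles of Section 2.2, a truncation level $N\geq1$, and an accuracy $\varepsilon$.
>
> 1. Use Theorem 2 to build a circuit whose flagged output approximates $\Phi/3$.
> 2. Use bisection and amplitude estimation to find $b$ with $a(b)$ of order $1/N$.
> 3. To sample, amplify the flagged event $\{u\geq b\}$ and measure $x$.
> 4. To estimate $Z$, estimate $a(b)$ and multiply by $e^b$.

**Theorem 4 (Quadratic speedup of AIS).** *Let $N\geq1$ satisfy $\tau(N)\leq1/10$.*

*(a) With $\widetilde O(\sqrt{TN})$ calls, Algorithm 1 returns a sample within total variation $2\tau(N)+\varepsilon$ of $\pi$. Before measurement, the output state $\varrho$ satisfies $\langle\sqrt\pi|\varrho|\sqrt\pi\rangle\geq1-\tau(N)-\varepsilon$.*

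*(b) With $\widetilde O(\sqrt{TN}/\varepsilon)$ calls, it estimates $Z$ to relative error $2\tau(N)+\varepsilon$ with probability at least $9/10$.*

*(c) If $\tau(1)\leq\varepsilon$, a variant estimates $\log Z$ to additive error $O(\varepsilon)$ with probability at least $9/10$, using $O(\sqrt T)$ calls.*

See Appendix A.4 for the proof. By Proposition 1, the hypothesis holds whenever $N$ classical runs succeed. A classical cost $C=TN$ thus becomes $\widetilde O(\sqrt C)$ for sampling and $\widetilde O(\sqrt C/\varepsilon)$ for estimation, with the accuracy preserved up to a constant factor. The kernels may even be reducible.

## 5 Path geometry and query complexity

We now bound $\tau$ through the geometry of a continuous path. Let $(f_s)_{s\in[0,1]}$ be a continuous, piecewise $C^1$ family of positive functions, with $\pi_s=f_s/Z_s$ and $Z_0=1$. The target is $\pi=\pi_1$, and $Z=Z_1$. The kernels $P_s$ and the oracles are as before, indexed measurably by $s$.

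### 5.1 Wasserstein action

The conductances of $P_s$ are $\kappa_s(x,y)=\pi_s(x)P_s(x,y)$. A *flux* is an antisymmetric function $J_s(x,y)$ that vanishes wherever $\kappa_s$ does. Its energy and its residual in the continuity equation are
$$\sigma_s^2=\frac12\sum_{x,y}\frac{J_s(x,y)^2}{\kappa_s(x,y)},\qquad r_s(x)=\partial_s\pi_s(x)+\sum_yJ_s(x,y).$$

**Assumption 1 (Transport with bounded reweighting).** *There are fluxes $J_s$ and rates $\gamma_s\geq0$ such that*
$$\int_0^1\sigma_s^2\,\mathrm ds\leq A,\qquad\int_0^1\gamma_s\,\mathrm ds\leq\Gamma,\qquad\int_0^1\sum_x\bigl(r_s(x)-\gamma_s\pi_s(x)\bigr)_+\mathrm ds\leq\rho.$$

The algorithm knows $A\geq1$ and $\Gamma$, but not the fluxes. When $\Gamma=\rho=0$, the assumption bounds the discrete Wasserstein action of He et al. (2026). When only $\Gamma=0$, it bounds their weak action, which leaves mass $\rho$ unrouted. A positive $\Gamma$ also lets mass grow in place, by a total factor of at most $e^\Gamma$.

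Following He et al. (2026), we place the transitions at the points of a Poisson process of rate $\Lambda$ on $[0,1]$, and we add a final step at $s=1$. Each realization is an AIS schedule with its own function $\tau$.

**Proposition 5 (Action controls the weight tail).** *Under Assumption 1, for every $\delta>0$,*
$$\mathbb E\,\tau(e^{\Gamma+\delta})\leq e^{\Gamma+\delta}\Bigl(\frac{9A}{\delta\Lambda}+2\rho\Bigr),$$
*where the expectation is over the schedule.*

Appendix A.5 proves this by an energy estimate for the joint law of the state and the weight. Combining it with Theorem 4 gives bounds in which no spectral gap appears.

**Theorem 6 (Quantum annealing under an action bound).** *Suppose Assumption 1 holds and $e^\Gamma\rho\leq\varepsilon$, where $\varepsilon$ is below a universal constant.*

*(a) One can sample within total variation $O(\varepsilon)$ of $\pi$ with $\widetilde O(e^\Gamma\sqrt{A/\varepsilon})$ expected calls.*

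*(b) One can estimate $Z$ to relative error $O(\varepsilon)$, with probability at least $2/3$, using $\widetilde O(e^\Gamma\sqrt A\,\varepsilon^{-3/2})$ expected calls. If $\Gamma=0$, then $O(\sqrt A/\varepsilon)$ expected calls suffice.*

The proof is in Appendix A.6. This theorem counts calls only. The random schedule does not depend on the target, and the cost of drawing and storing it is excluded.

### 5.2 Multimodal targets

Consider the geometric path $f_s=\pi_0e^{sh}$, and suppose $\pi_0=\sum_j\alpha_j\mu_j$ is a finite mixture of positive distributions. As observed by Chen and Liu (2026), the path decomposes exactly as
$$\pi_s=\sum_j\lambda_j(s)\,\pi_s^j,\qquad\pi_s^j\propto\mu_je^{sh},\qquad\lambda_j(s)\propto\alpha_j\,\mathbb E_{\mu_j}e^{sh}.$$
They bound the transport within components by a Poincaré constant times a symmetrized KL divergence. We apply that argument to fluxes and charge the changing weights to $\Gamma$.

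**Corollary 7 (Local mixing suffices).** *Let $P_s$ be the lazy Metropolis chain for $\pi_s$ with a given proposal. Suppose that the lazy Metropolis chain for each $\pi_s^j$, with the same proposal, has spectral gap at least $1/C_{\rm P}$. Then Theorem 6 applies with $\rho=0$ and*
$$A=1+C_{\rm P}\sum_j\bigl\{\mathrm{KL}(\pi_1^j\Vert\mu_j)+\mathrm{KL}(\mu_j\Vert\pi_1^j)\bigr\},\qquad\Gamma=\int_0^1\max_j\frac{\lambda_j'(s)}{\lambda_j(s)}\,\mathrm ds.$$

See Appendix A.7. The components may overlap, and the algorithm does not need to know them. For two components with monotone weights, $e^\Gamma=\max_j\lambda_j(1)/\alpha_j$. The separation between components does not enter the bound, although it can make the gap of $P_s$ arbitrarily small.

### 5.3 Lower bounds

A classical call draws from $\pi_0$, evaluates $h_s$ at one point, or makes one transition of $P_s$.

**Theorem 8 (Optimality).** *Let $A$, $T$ and $N$ exceed a universal constant, and let $\varepsilon\leq10^{-3}$.*

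*(a) On paths satisfying Assumption 1 with $\Gamma=\rho=0$, the following numbers of calls are necessary in the worst case.*

| Task | Quantum | Classical |
|---|---|---|
| Sampling to total variation $\varepsilon$ | $\Omega(\sqrt{A/\varepsilon})$ | $\Omega(A/\varepsilon)$ |
| Estimating $Z$ to relative error $\varepsilon$ with probability $2/3$ | $\Omega(\sqrt A/\varepsilon)$ | $\Omega(A/\varepsilon^2)$ |

*(b) On schedules with at most $T$ steps and $\tau(N)\leq1/10$, sampling to total variation $1/4$ requires $\Omega(\sqrt{TN})$ quantum calls. So does estimating $Z$ to relative error $1/4$ with probability $2/3$.*

Appendix A.8 gives a reduction from unstructured search. Hence Theorem 6 is tight when $\Gamma=0$, up to constants for estimation and up to logarithms for sampling.

## 6 Discussion

We have shown that the cost of AIS with lazy reversible kernels can be reduced quadratically, with no assumption on mixing. The result also identifies the square root of the Wasserstein action as the quantum cost of following an annealing path.

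Our guarantee relies on the importance weights. It does not cover a run whose final state is accurate while its weights degenerate, as can happen when annealing is used for optimization. It also relies on positivity of the kernels. Theorem 2 fails with reflections in place of projections, because a product of signs is a parity.

The dependence on accuracy is not settled for heavy-tailed weights. If we know only that $\operatorname{Var}(Y)\leq v$, then $\tau(N)\leq v/(4N-4)$, and Theorem 4(b) costs $\widetilde O(\sqrt{T(1+v/\varepsilon)}/\varepsilon)$. The square root of the classical cost would be $\sqrt{Tv}/\varepsilon$. It would also be useful to allow resampling during the run, which classically can avoid the factor $e^\Gamma$ when the modal weights oscillate.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The function $y\mapsto(y-N)_+$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. Since $\mathbb E\sum_iY_i=N$,
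$$N\tau(N)=\mathbb E\sum_i(Y_i-N)_+\leq\mathbb E\Bigl(\sum_iY_i-N\Bigr)_+=\frac12\,\mathbb E\Bigl|\sum_iY_i-N\Bigr|\leq\frac{N\varepsilon}2.$$
For (b), a union bound shows that the law $\mathbb S$ of the selected trajectory satisfies $\mathbb S\leq N\mathbb P$. Therefore $\mathrm{TV}(\mathbb Q,\mathbb S)=\sum(\mathbb Q-\mathbb S)_+\geq\sum(\mathbb Q-N\mathbb P)_+=\tau(N)$. ∎

### A.2 Proof of Theorem 2

Pad with identities so that $T\geq4$ is a power of two. Let $\mathcal H$ be the underlying space. In this proof, put $R_t=2\Pi_t-I$, $\eta=T^{-1/2}$ and $c=\sqrt{1-\eta}$.

**Step 1: a one-query contraction.** On $\mathbb C^{T+1}$, with basis $e_0,\dots,e_T$, let $G_t$ rotate coordinates $0$ and $t$:
$$(v,y)\mapsto(cv-\sqrt\eta\,y,\ \sqrt\eta\,v+cy).$$
Put $C_T=G_T\cdots G_1$. On $\mathcal H\oplus\mathcal H^T$, define the contraction
$$S=(C_T\otimes I)\,\operatorname{diag}(I,-cR_1,\dots,-cR_T)=\begin{pmatrix}S_{00}&S_{01}\\S_{10}&S_{11}\end{pmatrix}.$$
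One query block-encodes $S$, with the factor $c$ obtained by rotating a fresh ancilla qubit. Since $\|S_{11}\|\leq c<1$, the series
$$F(z)=S_{00}+zS_{01}(I-zS_{11})^{-1}S_{10}=\sum_{k\geq0}F_kz^k$$
converges absolutely for $|z|\leq1$.

For $v\in\mathcal H$, the vector $w=(I-zS_{11})^{-1}S_{10}v$ satisfies $S(v,zw)=(F(z)v,w)$. Let $v_t$ be coordinate $0$ after $G_t$ has acted in this identity, with $v_0=v$. Then
$$w_t=\sqrt\eta\,v_{t-1}-c^2zR_tw_t,\qquad v_t=cv_{t-1}+\sqrt\eta\,czR_tw_t.$$
Eliminating $w_t$ gives $v_t=\varphi(zR_t)v_{t-1}$, where $\varphi(z)=c(1+z)/(1+c^2z)$. Thus
$$F(z)=\varphi(zR_T)\cdots\varphi(zR_1),\qquad\varphi(zR_t)=\varphi(z)\Pi_t+\varphi(-z)(I-\Pi_t).\tag{3}$$
Since $\varphi(-1)=0$, we have $F(1)=\varphi(1)^T\,\Pi_T\cdots\Pi_1$. Moreover, $\varphi(1)^2=1-\eta^2/(2-\eta)^2\geq1-4/(9T)$, so $\sqrt5/3\leq\varphi(1)^T\leq1$.

**Step 2: a bound near $z=1$.** Formula (3) extends $F$ analytically to $|z|<c^{-2}$, a region that contains the disc $|z-1|\leq\eta/2$. On this disc, $|1+c^2z|\geq1$ and $|1-c^2z|=|\eta+c^2(1-z)|\geq\eta/2$. Hence
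$$|\varphi(z)-\varphi(1)|=\frac{c\,\eta\,|z-1|}{|1+c^2z|\,(1+c^2)}\leq\frac1{2T},\qquad|\varphi(-z)|=\frac{c\,|1-z|}{|1-c^2z|}\leq1.$$
Every factor in (3) has norm at most $1+1/(2T)$, so $\|F(z)\|\leq2$ on the disc.

**Step 3: computing partial sums.** Let $H_l=F_0+\dots+F_l$. Work in $\mathcal H^K\oplus\mathcal H^T$, and call the first $K$ summands slots. Start with $v/\sqrt K$ in every slot and zero in $\mathcal H^T$. For $l=0,\dots,K-1$, apply $S$ to slot $l$ and $\mathcal H^T$.

By induction, the component in $\mathcal H^T$ after round $l$ is $K^{-1/2}\sum_{i\leq l}S_{11}^iS_{10}v$. Slot $l$ therefore ends in $H_lv/\sqrt K$. Every round is a contraction, so for every integer $L\geq1$,
$$\sum_{l<L}\|H_lv\|^2\leq L\|v\|^2.\tag{4}$$
Finally, project the slot index onto the direction of a real vector $(\beta_l)_{l<K}$. With $K$ queries, this block-encodes
$$\Bigl(K\sum_{l<K}\beta_l^2\Bigr)^{-1/2}\sum_{l<K}\beta_lH_l.\tag{5}$$

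**Step 4: choosing the weights.** Let $p=\eta/6$, let $M\geq1$ be an integer, and put $K=\lceil4M/p\rceil\leq5M/p$. Define
$$\beta_l=\frac pM\Pr\{M\leq\mathrm{Bin}(l,p)<2M\},\qquad l\geq0.$$
In a sequence of Bernoulli trials, $p\Pr\{\mathrm{Bin}(l,p)=j\}$ is the probability that success $j+1$ occurs at trial $l+1$. Summing over $l\geq k$ gives $\Pr\{\mathrm{Bin}(k,p)\leq j\}$. Consequently $\sum_l\beta_l=1$, and
$$\sum_{l\geq0}\beta_lH_l=\frac1M\sum_{j=M}^{2M-1}\sum_{k\geq0}\Pr\{\mathrm{Bin}(k,p)\leq j\}\,F_k=\frac1M\sum_{j=M}^{2M-1}\sum_{i=0}^j\frac{p^i}{i!}F^{(i)}(1-p).$$
The last inner sum is the Taylor polynomial of $F$ about $1-p$, evaluated at $1$. The disc of radius $2p$ about $1-p$ lies in the disc of Step 2. Cauchy's estimate bounds the $i$th term by $2\cdot2^{-i}$, so
$$\Bigl\|\sum_{l\geq0}\beta_lH_l-F(1)\Bigr\|\leq2^{1-M}.$$

It remains to truncate at $K$. For $j\geq1$ and $l\geq jK$, the Chernoff bound gives $\beta_l\leq(p/M)e^{-lp/8}\leq(p/M)e^{-jM/2}$. By Cauchy–Schwarz and (4),
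$$\Bigl\|\sum_{jK\leq l<(j+1)K}\beta_lH_l\Bigr\|\leq\sqrt K\,\frac pM\,e^{-jM/2}\sqrt{(j+1)K}\leq5\sqrt{j+1}\,e^{-jM/2}.$$
Summing over $j$ shows that $\sum_{l<K}\beta_lH_l=F(1)+O(e^{-M/2})$ in operator norm.

Also $K\sum_l\beta_l^2\leq Kp/M\leq5$. Thus (5) is a known multiple, at least $1/3$, of $\Pi_T\cdots\Pi_1+O(e^{-M/2})$. One more ancilla rotation makes the multiple exactly $1/3$. Taking $M=O(\log(1/\xi))$ proves the query bound.

**Step 5: the remaining gates.** Preparing and projecting the slot index takes $O(K)$ gates, and addressing a slot takes $O(\log K)$. It suffices to implement $C_T$ with $O(\log^2T)$ gates.

For a power of two $L$, we have $C_Le_0=c^Le_0+\sqrt{1-c^{2L}}\,u_L$, where the unit vector $u_L\propto\sum_{t\leq L}c^{t-1}e_t$ is a product state on $\log_2L$ qubits. Let $U_L$ be the rotation in the plane of $e_0$ and $u_L$ that takes $e_0$ to $C_Le_0$. It costs $O(1+\log L)$ gates. The unitary $V_L=U_L^{-1}C_L$ fixes $e_0$, and $V_1=I$.

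Mark copies acting on the first and second halves of $\{1,\dots,2L\}$ by one and two primes. Since $V_L''$ commutes with $U_L'$,
$$V_{2L}=U_{2L}^{-1}U_L''V_L''U_L'V_L'=(U_{2L}^{-1}U_L''U_L')\,(I_2\otimes V_L).$$
The first factor on the right fixes $e_0$ and acts nontrivially only on the span of $u_L'$ and $u_L''$. It is therefore a one-qubit gate on the leading bit, controlled on the other bits being in the product state $u_L$. This costs $O(1+\log L)$ gates. Unrolling the recursion implements $C_T=U_TV_T$ with $O(\log^2T)$ gates. ∎

### A.3 Proof of Lemma 3

For any trajectory, telescoping gives
$$\sqrt{f_0(x_0)}\prod_{t=1}^TD_t(x_{t-1},x_t)=\mathbb P(x_0,\dots,x_T)\,\frac{e^{W/2}}{\sqrt{f_T(x_T)}}.$$
The shifts in $\mathcal K$ add up to $\widetilde W$ along the trajectory. For any initial register state $g$, it follows that
$$\bigl(\mathcal K(\sqrt{\pi_0}\otimes g)\bigr)(x,u)=f_T(x)^{-1/2}\,\mathbb E_{\mathbb P}\bigl[e^{W/2}g(u-\widetilde W);\,X_T=x\bigr].\tag{6}$$
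Substitute our choice of $g$ and use (1). For $u\geq b$, we obtain
$$\Phi(x,u)=\sqrt{Ze^{-b}}\,\sqrt{\pi(x)}\,g(u-b)\,m(x,u),$$
where
$$m(x,u)=\mathbb E_{\mathbb Q}\bigl[e^{(\widetilde W-W)/2}\,\mathbf 1\{\widetilde W\leq u\}\bigm|X_T=x\bigr]\in[0,e^{\theta/2}].$$

Let $\nu(x,u)=\pi(x)g(u-b)^2$. For $w\in\Delta\mathbb Z$, we have $\nu(u\geq w)=\min\{1,e^{b-w}\}$. Hence
$$\mathbb E_\nu m=\mathbb E_{\mathbb Q}\bigl[e^{(\widetilde W-W)/2}\min\{1,e^{b-\widetilde W}\}\bigr]\geq e^{-\theta/2}\,\mathbb E_{\mathbb Q}\min\{1,e^{b-W}\}=e^{-\theta/2}(1-\tau_b).$$
Since $a(b)=Ze^{-b}\,\mathbb E_\nu m^2$, the two bounds on $a(b)$ follow from Jensen's inequality and $m\leq e^{\theta/2}$.

The conditional law of $(x,u)$ has density $m^2/\mathbb E_\nu m^2$ with respect to $\nu$. This density is at least $e^{-\theta}m^2$, which is at most one. The total variation distance to $\nu$ is therefore at most
$$1-e^{-\theta}\,\mathbb E_\nu m^2\leq1-e^{-2\theta}(1-\tau_b)^2\leq2\theta+2\tau_b.$$
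The squared overlap is $(\mathbb E_\nu m)^2/\mathbb E_\nu m^2\geq e^{-\theta/2}\,\mathbb E_\nu m\geq1-\theta-\tau_b$. ∎

### A.4 Proof of Theorem 4

We use two results of Brassard et al. (2002) for a circuit whose output lies in a given subspace with probability $p$. Amplitude estimation with $O(k)$ uses has error at most $2\pi\sqrt p/k+\pi^2/k^2$ with probability at least $8/\pi^2$, which can be boosted by taking medians. Amplitude amplification produces the normalized projection onto the subspace with $O(p^{-1/2})$ expected uses.

**The circuit.** Apply Theorem 2 to the projections $\Theta_t^{-1}\frac12(I+R_t)\Theta_t$, each followed by the projection of the walk ancilla onto $|0\rangle$. Then apply $\Theta_T$. Each query costs $O(1)$ calls, and by (2) the result approximately block-encodes $\mathcal K/3$.

To make the register finite, truncate $g$ to $0\leq u<U$, where $U/\Delta$ is a power of two. The truncated vector is a product state, and the error is $O(e^{-U/2})$. Store $u$ modulo a period larger than $2U+4T(B+1)$, so that no wraparound occurs in (6). For any $\xi\in(0,1/2)$, we obtain a circuit with $O(\sqrt T\log(1/\xi))$ calls whose flagged output is $\widehat\Phi/3$, where $\|\widehat\Phi-\Phi\|\leq\xi$.

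For (a) and (b), take $\xi=\varepsilon/(100\sqrt N)$. Define $\hat a(b)$ from $\widehat\Phi$ as $a(b)$ was defined from $\Phi$. Then $|\sqrt{\hat a(b)}-\sqrt{a(b)}|\leq\xi$.

**The threshold.** Let $b_*$ be the smallest lattice point with $e^{b_*}\geq NZ$. For $b\leq b_*$, Lemma 3 gives $a(b)\geq a(b_*)\geq0.8/N$, so $\hat a(b)\geq1/(2N)$. If $e^b\geq5NZ$, it gives $\hat a(b)\leq1/(4N)$.

Amplitude estimation distinguishes these two cases with $\widetilde O(\sqrt N)$ uses of the circuit. Call the answers *high* and *low*; either may occur for intermediate $b$. Since $|\log Z|\leq B$, we can bisect on the lattice from endpoints near $\log N\pm(B+2)$, keeping a high left endpoint and a low right endpoint. After $O(\log(B/\Delta))$ tests the endpoints are adjacent. Except with probability $\varepsilon/10$, the right endpoint $b$ satisfies
$$N\leq e^b/Z\leq6N.$$
For this $b$, we have $\tau_b\leq\tau(N)$ and $a(b)\geq0.8/(6N)$. Hence $\hat a(b)/a(b)$ is within $\varepsilon/10$ of one. The normalized restrictions of $\widehat\Phi$ and $\Phi$ to $\{u\geq b\}$ are also within $\varepsilon/10$ of each other.

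**Parts (a) and (b).** Amplitude amplification, stopped after $\widetilde O(\sqrt N)$ uses, produces the restricted state except with probability $\varepsilon/10$. Adding these errors to those of Lemma 3 proves (a). Amplitude estimation with $O(\sqrt N/\varepsilon)$ uses finds $\hat a(b)$ to relative error $\varepsilon/2$ with probability $0.95$. Multiplying by $e^b$ and applying Lemma 3 proves (b).

**Part (c).** Put $\delta=1000\varepsilon\leq1$, and replace $g$ by the unit vector $g_\delta(u)\propto e^{-u/(2\delta)}\mathbf 1\{u\geq0\}$. Two lattice translates of $g_\delta$ at distance $w$ have inner product $e^{-w/(2\delta)}$.

Let $b_0$ be the lattice point nearest to $\log Z$, and let $\Psi=\sqrt\pi\otimes g_\delta(\cdot-b_0)$. Since $|\widetilde W-b_0|\leq|\log Y|+2\theta$, formula (6) gives
$$\langle\Psi,\Phi\rangle\geq e^{-\theta/\delta}\,\mathbb E_{\mathbb P}\bigl[\sqrt Y\,e^{-|\log Y|/(2\delta)}\bigr].$$
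Bernoulli's inequality on each side of $y=1$ gives $\sqrt y\,e^{-|\log y|/(2\delta)}\geq1-|y-1|/\delta$. Also $\mathbb E_{\mathbb P}|Y-1|=2\tau(1)\leq2\varepsilon$. Thus $\langle\Psi,\Phi\rangle\geq0.997$.

Take $\xi=0.01$. As $\|\Phi\|\leq1$, we get $\|\widehat\Phi-\Psi\|\leq0.09$. The flag therefore appears with probability at least $0.09$. The part of $\Psi$ with $|u-b_0|>5\delta$ has norm at most $e^{-5/2}$. Conditional on the flag, this event has probability at most $\bigl((0.09+e^{-5/2})/0.91\bigr)^2<1/20$. Repeat the circuit a constant number of times and return the first flagged value of $u$. ∎

### A.5 Proof of Proposition 5

Fix the schedule. Let $X_s$ be the state after all transitions at times up to $s$. Put
$$V_s=\int_0^s(\partial_t\log\pi_t)(X_t)\,\mathrm dt,\qquad q_s(x,u)=\frac{\mathbb E_{\mathbb P}[e^{V_s}\mathbf 1\{V_s>u\};\,X_s=x]}{\pi_s(x)}.$$
Then $V_1=\log Y$. Applying (1) up to time $s$ shows that $0\leq q_s\leq1$. Between transitions, $V_s-\log\pi_s(X_s)$ is constant, so $q_s(x,y+\log\pi_s(x))$ does not depend on $s$. At a transition, reversibility gives $q_s(\cdot,u)=P_sq_{s-}(\cdot,u)$.

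Let $G(q)=q+q^2$, $\chi(u)=\min\{1,u_+/\delta\}^2$ and $\Gamma_s=\int_0^s\gamma_t\,\mathrm dt$. Define
$$L(s)=\int_{\mathbb R}e^{-u}\chi(u-\Gamma_s)\sum_x\pi_s(x)\,G(q_s(x,u))\,\mathrm du.$$
Since $V_0=0$, we have $L(0)=0$. At the other end,
$$L(1)\geq\int_{\Gamma+\delta}^\infty e^{-u}\,\mathbb E_{\mathbb P}[Y\mathbf 1\{\log Y>u\}]\,\mathrm du=e^{-\Gamma-\delta}\,\tau(e^{\Gamma+\delta}).\tag{7}$$

Write $\rho_s=\sum_x(r_s(x)-\gamma_s\pi_s(x))_+$, and denote the Dirichlet form by
$$\mathcal E_s(q)=\frac12\sum_{x,y}\kappa_s(x,y)\bigl(q(x)-q(y)\bigr)^2=\langle q,(I-P_s)q\rangle_{\pi_s}.$$

*Between transitions.* The substitution $u=y+\log\pi_s(x)$ turns $\pi_s(x)e^{-u}\,\mathrm du$ into $e^{-y}\,\mathrm dy$. Only the argument of $\chi$ then depends on $s$. For almost every $s$,
$$L'(s)=\int e^{-u}\chi'(u-\Gamma_s)\sum_x\bigl(\partial_s\pi_s(x)-\gamma_s\pi_s(x)\bigr)G(q_s(x,u))\,\mathrm du.$$
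Insert $\partial_s\pi_s(x)=r_s(x)-\sum_yJ_s(x,y)$. On $[0,1]$, the function $G$ is $3$-Lipschitz with values in $[0,2]$. Antisymmetry of $J_s$ and Cauchy–Schwarz bound the sum over $x$ by
$$2\rho_s+3\sigma_s\sqrt{\mathcal E_s(q_s(\cdot,u))}.$$

*At a transition.* Applying $P_s$ preserves the mean of $q$ and lowers its second moment by $\langle q,(I-P_s^2)q\rangle_{\pi_s}$. This is at least $\mathcal E_s(q)$ because the spectrum lies in $[0,1]$. Thus $L$ drops by at least $\int e^{-u}\chi(u-\Gamma_s)\,\mathcal E_s(q_{s-}(\cdot,u))\,\mathrm du$.

*Averaging over the schedule.* The function $q_{s-}$ depends only on earlier Poisson points. The compensation formula therefore gives
$$\mathbb E\,L(1)\leq\mathbb E\int_0^1\!\!\int e^{-u}\bigl(2\rho_s\chi'+3\sigma_s\chi'\sqrt{\mathcal E_s}-\Lambda\chi\,\mathcal E_s\bigr)\,\mathrm du\,\mathrm ds.$$
Outside $\Gamma_s<u<\Gamma_s+\delta$, the integrand is nonpositive. Inside, $e^{-u}\leq1$ and $(\chi')^2/\chi=4/\delta^2$. Completing the square bounds the last two terms together by $9\sigma_s^2/(\Lambda\delta^2)$. Since $\int\chi'=1$, we obtain $\mathbb E\,L(1)\leq2\rho+9A/(\delta\Lambda)$. Now apply (7). ∎

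### A.6 Proof of Theorem 6

Take $\delta=1$, $N=e^{\Gamma+1}$ and $\Lambda=e^\Gamma A/\varepsilon$. Proposition 5 gives $\mathbb E\,\tau(N)\leq11e\,\varepsilon$. Run Algorithm 1 on the random schedule, stopping at the budget of Theorem 4.

The sampling error is at most $10\tau(N)+\varepsilon$ for every schedule, since this bound is trivial when $\tau(N)>1/10$. Averaging gives error $O(\varepsilon)$. As $T-1$ is Poisson with mean $\Lambda$, the expected cost is $\widetilde O(\sqrt{\Lambda N})$. This proves (a). By Markov's inequality, $\tau(N)=O(\varepsilon)$ with probability at least $9/10$. Theorem 4(b) then gives the first claim of (b).

If $\Gamma=0$, take $\delta=\varepsilon$ and $\Lambda=A/\varepsilon^2$. The function $\tau$ is $1$-Lipschitz, so
$$\mathbb E\,\tau(1)\leq\mathbb E\,\tau(e^\varepsilon)+e^\varepsilon-1=O(\varepsilon).$$
Markov's inequality and Theorem 4(c) give the estimate, at expected cost $O(\mathbb E\sqrt T)=O(\sqrt A/\varepsilon)$. ∎

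### A.7 Proof of Corollary 7

Let $P_s^j$ and $\kappa_s^j$ be the kernel and conductances for $\pi_s^j$. Solve $(I-P_s^j)\phi=\partial_s\log\pi_s^j=h-\mathbb E_{\pi_s^j}h$, and set $J_s^j(x,y)=\kappa_s^j(x,y)(\phi(y)-\phi(x))$. This flux has zero residual for the path $\pi_s^j$. Its energy is $\langle\phi,(I-P_s^j)\phi\rangle_{\pi_s^j}\leq C_{\rm P}\operatorname{Var}_{\pi_s^j}(h)$.

With proposal $k$, the conductance between distinct states is $\frac12\min\{\pi_s(x)k(x,y),\pi_s(y)k(y,x)\}$. A minimum of sums is at least the sum of the minima, so $\kappa_s\geq\sum_j\lambda_j\kappa_s^j$ off the diagonal. For $J_s=\sum_j\lambda_jJ_s^j$, Cauchy–Schwarz gives $J_s^2/\kappa_s\leq\sum_j\lambda_j(J_s^j)^2/\kappa_s^j$. Hence $\sigma_s^2\leq C_{\rm P}\sum_j\operatorname{Var}_{\pi_s^j}(h)$. The bound on the action follows from
$$\int_0^1\operatorname{Var}_{\pi_s^j}(h)\,\mathrm ds=\mathbb E_{\pi_1^j}h-\mathbb E_{\mu_j}h=\mathrm{KL}(\pi_1^j\Vert\mu_j)+\mathrm{KL}(\mu_j\Vert\pi_1^j).$$
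The residual is $r_s=\sum_j\lambda_j'\pi_s^j\leq\gamma_s\pi_s$, where $\gamma_s=\max_j\lambda_j'/\lambda_j$. This rate is nonnegative because $\sum_j\lambda_j'=0$. ∎

### A.8 Proof of Theorem 8

We use the standard bounds for search among $d$ items (Bennett et al., 1997; Zalka, 1999). Deciding whether one item or none is marked takes $\Omega(\sqrt d)$ quantum queries and $\Omega(d)$ classical queries. With $k$ queries, a uniformly random marked item is found with probability $O((k+1)^2/d)$ quantumly, and at most $(k+1)/d$ classically.

Let $\Omega=\{1,\dots,d\}$, and let $\omega$ be increasing with $\omega(0)=0$. Set
$$f_s(x)=1/d+\omega(s)\,\mathbf 1\{x\text{ is marked}\}.$$
Let $P_s$ be the lazy Metropolis chain with uniform proposals. Every call can be implemented with $O(1)$ search queries. With no marked item, the path is constant, $Z=1$ and $Y=1$.

With one marked item $x_*$, we have $Z_s=1+\omega(s)$ and $\kappa_s(x,x_*)=1/(2d^2Z_s)$ for $x\neq x_*$. Take $J_s(x,x_*)=\omega'(s)/(dZ_s^2)$, with no flux between unmarked items. This flux has zero residual, and
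$$\sigma_s^2=\frac{2(d-1)\,\omega'(s)^2}{Z_s^3}\leq2d\,\omega'(s)^2.\tag{8}$$

**Part (a).** Take $\omega(s)=4\varepsilon s$ and $d=\lfloor A/(32\varepsilon^2)\rfloor$. By (8), the action is at most $A$. An estimate with relative error $\varepsilon$ distinguishes $Z=1$ from $Z=1+4\varepsilon$, which proves the second row. Since $\pi(x_*)\geq3\varepsilon$, a sampler with error $\varepsilon$ finds $x_*$ with probability at least $2\varepsilon$. It therefore needs $\Omega(\sqrt{\varepsilon d})$ quantum calls or $\Omega(\varepsilon d)$ classical calls, which proves the first row.

**Part (b).** Put $N_0=N/e$. On $[0,1/2]$, take $\omega(s)=2s/N_0$, the flux above, and $\gamma_s=0$. On $[1/2,1]$, take $\omega(s)=N_0^{2s-2}$, zero flux, and $\gamma_s=\omega'(s)/\omega(s)$, which dominates $\partial_s\log\pi_s$. The three inequalities of Assumption 1 hold with action at most $4d/N_0^2$, $\Gamma=\log N_0$ and $\rho=0$.

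Proposition 5, whose proof does not use $A\geq1$, applies with $\delta=1$ and $\Lambda=(T-1)/3$. It gives
$$\mathbb E\,\tau(N)\leq\frac{36e^2d}{N\Lambda}\leq\frac1{30}$$
for $d=\lfloor c_0TN\rfloor$ and a small universal $c_0>0$. By Markov's inequality, some schedule has at most $T$ steps and $\tau(N)\leq1/10$. By symmetry, the same schedule works for every position of $x_*$.

Here $\pi(x_*)\geq1/2$ and $Z=2$. A sampler with error $1/4$ finds $x_*$ with probability at least $1/4$, and an estimate with relative error $1/4$ distinguishes $Z=2$ from $Z=1$. Both require $\Omega(\sqrt d)=\Omega(\sqrt{TN})$ calls. ∎
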